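# Derivate Containers of Compositions and the Topology of Level Sets

Claude

*Autonomous unpublished manuscript*

Warga's necessary conditions attach a derivate container to each representation of a Lipschitz-continuous function as a composition. We ask which vectors belong to the containers of all representations of a real-valued function. For an arbitrary Lipschitz-continuous function, the convex hulls of the containers can be shrunk to Clarke's generalized gradient and no further. For a piecewise linear function $\phi$ of any number of variables, we show that some representation excludes a vector $p$ if and only if $\phi(x)-px$ becomes a coordinate after a local bi-Lipschitz change of variables. This holds exactly when the function changes sign across its level set and all links of that set are homotopy spheres. For piecewise linear functions with rational data, the resulting test is decidable in at most five variables and undecidable in seven or more.

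## 1. INTRODUCTION

The maximum principle of Warga [20, Theorem 2.3], like its predecessor in [19], is a family of necessary conditions. Each function defining the control problem may be written as a composition of Lipschitz-continuous maps, and each way of doing so yields its own conditions. A trajectory is eliminated as soon as one representation eliminates it. We study how much can be eliminated in this manner.

We consider the real-valued data of [20], namely the cost $h^0$ and the unilateral constraints $a^i$. The question already arises for the problem
$$\text{minimize } h^0(y(t_1)),\qquad \dot y=0,\qquad y(t_0)\in A_0,$$
with no other active restriction. For a constant trajectory $x_0$ interior to $A_0$, the conditions of [20] say precisely that $0$ belongs to the chosen derivate container of $h^0$ at $x_0$. We are thus led to the intersection of all these containers.

Warga later introduced more general containers, based on $C^1$ approximations [21], and these are known to contain Mordukhovich's subdifferential [11, Section 2.5]. That lower bound does not determine our intersection, and Example 2.5 shows that compositions can be strictly weaker than approximations. We know of no earlier description of the intersection.

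On the topological side, the closest work is that of Siebenmann and Sullivan [14] on polyhedra that are Lipschitz manifolds. We borrow from them the link condition, differentiation along strata, and the use of periodic diffeomorphisms. Grunert, Kühnel, and Rote [6] study when a piecewise linear function is a coordinate in a *piecewise linear* chart, and they obtain undecidability results for that notion. Our factors, however, are arbitrary Lipschitz-continuous maps between spaces of arbitrary dimensions, and need not be invertible. Factorizations into maps close to the identity, or of small distortion, are studied in [1, 5]. Hardness results for the customary stationarity tests appear in [16].

The necessity of our criterion is proved by deforming all the factors into linear maps and applying Moser's homotopy method. For sufficiency we construct a factorization. Periodic factors and a version of Mazur's infinite repetition argument [8] make this construction independent of the smooth four-dimensional Poincaré and Schoenflies conjectures.

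The results are stated in Section 2, the principal one being Theorem 2.3, and are proved in Section 3. We do not treat vector-valued data.

## 2. THE INTERSECTION OF THE DERIVATE CONTAINERS

**2.1. Definitions and Assumptions.** We write $|x|$ for the maximum norm, $\|x\|$ for the Euclidean norm, and $\operatorname{Lip}$ for the Lipschitz constant relative to $|\cdot|$. Gradients are row vectors, $\partial\phi$ is Clarke's generalized gradient [4], and $\ell(x)=x_n$.

For a Lipschitz-continuous map $h$ and small $\epsilon>0$, let $\Delta^\epsilon h(w)$ be the set of matrices whose $(i,k)$ entry lies between the infimum and the supremum of
$$(2\alpha)^{-1}[h^i(\xi+\alpha e_k)-h^i(\xi-\alpha e_k)]\qquad(|\xi-w|\le\epsilon,\ 0<\alpha\le\epsilon).$$
This set is compact and convex. For $y,y'$ within $\epsilon$ of $w$, it contains $Dh(y)$ whenever that derivative exists, and
$$h(y')-h(y)\in\Delta^\epsilon h(w)(y'-y).\tag{2.1.1}$$

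Let $V\subset\mathbb R^n$ be open. A *representation* of $\phi:V\to\mathbb R$ is a factorization $\phi=\phi_1\circ\dots\circ\phi_l$ into Lipschitz-continuous maps between open subsets of Euclidean spaces, as in [20]. Its *derivate container* at $x_0$ consists of the sets
$$\Lambda^\epsilon\phi(x_0)=\Delta^\epsilon\phi_1(w_1)\cdots\Delta^\epsilon\phi_l(w_l),\qquad w_l=x_0,\quad w_{i-1}=\phi_i(w_i).$$
We denote by $K(\phi,x_0)$ the intersection of these sets over all $\epsilon$ and all representations.

If $r$ is Lipschitz-continuous, we may carry $r(x)$ through a representation of $\phi$ as an additional coordinate and add it at the end. This represents $\phi+r$ with the container
$$\Lambda^\epsilon\phi(x_0)+\Delta^\epsilon r(x_0).\tag{2.1.2}$$
Hence $K(\phi,x_0)$ depends only on the germ of $\phi$, and subtracting $px$ from $\phi$ translates it by $-p$.

In condition (4) of [20], the containers of a unilateral constraint appear only through convex hulls. Our first theorem determines the best that this condition can give at a prescribed time.

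**Theorem 2.2.** *Let $T$ be a compact interval, $s\in T$, and $\bar y:T\to V$ continuous. Let $a:T\times V\to\mathbb R$ be continuous, with the functions $a(t,\cdot)$ uniformly Lipschitz-continuous. Set*
$$\Gamma=\bigcap_{\delta>0}\overline{\operatorname{co}}\,\{D_2a(t,v)\mid |t-s|\le\delta,\ |v-\bar y(s)|\le\delta,\ D_2a(t,v)\text{ exists}\}.$$
*Consider representations of $a(t,\cdot)$ whose factors are continuous in $t$ and uniformly Lipschitz-continuous. For each of them the set*
$$\bigcap_{\epsilon>0}\overline{\operatorname{co}}\bigcup_{|t-s|\le\epsilon}\Lambda^\epsilon a(t,\bar y(t))$$
*contains $\Gamma$. For a suitable one it lies in any prescribed neighborhood of $\Gamma$. In particular, $K(\phi,x_0)\subset\partial\phi(x_0)$ for every Lipschitz-continuous $\phi$.*

The container of the cost is not convexified, and more can then be excluded. By (2.1.2), deciding whether $p\in K(\phi,x_0)$ for a piecewise linear $\phi$ reduces to the case in which $x_0=0$, $p=0$, and $\phi$ is positively homogeneous.

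For such a function we choose a complete simplicial fan $\mathcal F$ on each cone of which $\phi$ is linear and does not change sign. Let $\Sigma$ consist of the cones on which $\phi$ vanishes. We regard $\mathcal F$ and $\Sigma$ as simplicial complexes. A cone of dimension $d$ is then a simplex with $d$ vertices, and the link of the cone $\{0\}$ is the whole complex. We set $S^{-1}=\emptyset$.

**Theorem 2.3.** *Let $\phi:\mathbb R^n\to\mathbb R$ be piecewise linear and positively homogeneous. The following statements are equivalent.*

(a) $0\notin K(\phi,0)$.

(b) *Near $0$ we have $\phi=\ell\circ H$, where $H$ is a bi-Lipschitz homeomorphism between neighborhoods of $0$.*

(c) *For every cone $\tau\in\Sigma$, of dimension $d\ge0$, the link of $\tau$ in $\Sigma$ is homotopy equivalent to $S^{n-d-2}$, and $\phi$ takes both signs on the link of $\tau$ in $\mathcal F$.*

(d) *We have $\phi=\ell\circ H$, where, for every $\delta>0$, the map $H$ is a finite composition of invertible linear maps and of maps $\mathrm{id}+g$ with $g(0)=0$ and $\operatorname{Lip}g<\delta$.*

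*Remark.* Statements (a) and (b) are unaffected by adding a function that vanishes at $0$ and whose Lipschitz constant on the ball of radius $\epsilon$ tends to $0$ with $\epsilon$. They are therefore also equivalent for continuous functions, with $\phi(0)=0$, that are $C^1$ on each closed cell of a polyhedral subdivision.

For $n=2$, condition (c) says that $\phi$ vanishes on exactly two rays and changes sign across both. Thus $0\in K(|x_1|-|x_2|,0)$, although the Mordukhovich subdifferentials of this function and of its negative both omit $0$. On the other hand, for $\phi=\big||x_1|+x_2\big|$, the vector $(\frac12,0)$ lies in $\partial\phi(0)=[-1,1]^2$ but not in $K(\phi,0)$.

**Theorem 2.4.** *Fix $n$, and consider positively homogeneous piecewise linear functions on $\mathbb R^n$ given by rational data. If $n\le5$, there is an algorithm deciding whether $0\in K(\phi,0)$. If $n\ge7$, there is none.*

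Thus no algorithm decides whether a trajectory satisfies the conditions of [20] for every representation of the cost, even when $\dot y=0$. We do not settle the case $n=6$ of Theorem 2.4.

The equivalence of (a) and (b) fails for general Lipschitz-continuous functions.

**Example 2.5.** On the disc $\|x\|<e^{-2}$ in $\mathbb R^2$, let
$$\phi(x)=x_1\cos\theta(\|x\|)+x_2\sin\theta(\|x\|),\qquad\theta(r)=\log\log(1/r),\qquad\phi(0)=0.$$
Since $r\theta'(r)\to0$, this function is a coordinate of a bi-Lipschitz spiral map. Truncating $\theta$ smoothly gives $C^1$ approximations whose gradients near $0$ are close to the unit circle. Nevertheless, $K(\phi,0)$ is the entire closed unit disc.

## 3. PROOFS

**3.1. Notation.** Let $\mathcal G$ be the set of maps $H$ having the factorization property in (d). It is a group of bi-Lipschitz homeomorphisms of $\mathbb R^n$ fixing $0$. If $H\in\mathcal G$, then $H\times\mathrm{id}$ belongs to the corresponding group in any higher dimension.

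By subdividing the parameter interval, we see that $\mathcal G$ contains:

- the time-one maps of uniformly Lipschitz-continuous time-dependent vector fields vanishing at $0$;
- the Lipschitz-continuous maps $\mathrm{id}+g$, with $g(0)=0$, for which the maps $\mathrm{id}+tg$ $(0\le t\le1)$ have uniformly Lipschitz-continuous inverses.

We write $\phi\sim\psi$ if $\psi=\phi\circ H$ for some $H\in\mathcal G$, and call $\phi$ *split* if $\phi\sim\ell$. A positively homogeneous Lipschitz-continuous $\phi$ is *locally split* if every $x\ne0$ lies in an open cone on which $\phi$ agrees with a split function. It is *monotone near $x$* if, for some vector $w$, we have $D\phi\,w\ge1$ a.e. on a convex open cone $O$ containing $x$. It is *locally monotone* if this holds for all $x\neq0$.

If $\phi$ is monotone near $x$, it agrees on $O$ with a split function. Indeed, take coordinates with $w=e_n$, and let $C\subset\{p\mid pw\ge1\}$ be a compact convex set containing $D\phi$ a.e. on $O$. The function
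$$g(z)=\inf_{x'\in O}\Big[\phi(x')+\max_{p\in C}p(z-x')\Big]$$
extends $\phi|_O$, is Lipschitz-continuous, and increases in $z_n$ at a rate at least $1$. Hence $z\mapsto(z_1,\dots,z_{n-1},g(z))$ belongs to $\mathcal G$.

We use the uniqueness up to isotopy of collars, of tubular neighborhoods, and of oriented embedded discs (the disc theorem). We also use the following results about smooth manifolds.

(T1) Homotopy spheres of dimensions $3$, $5$, and $6$ are diffeomorphic to standard spheres [7, 9, 12].

(T2) A compact contractible manifold of dimension at least $6$ with simply connected boundary is a disc [9]. A $6$-dimensional $h$-cobordism with fundamental group $\mathbb Z$ is a product [10].

(T3) Every diffeomorphism of $S^3$ is isotopic to an isometry [2]. The group of compactly supported diffeomorphisms of $\mathbb R^k$, modulo compactly supported isotopy, is trivial for $k=5$ and finite for $k=6$ [3, 7].

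(T4) A $3$-sphere in $S^5$ whose complement is homotopy equivalent to a circle is unknotted [13].

The first lemma supplies the obstruction.

**Lemma 3.2.** *Let $\phi$ be piecewise linear, positively homogeneous, and invariant under translation by a $d$-dimensional subspace $E$. Suppose that $\phi=h_1\circ\dots\circ h_l$, where each $h_i$ is Lipschitz-continuous on a whole Euclidean space, $h_i(0)=0$, and $Dh_i$ lies a.e. in a compact convex set $C_i$. Assume that $0\notin C_1\cdots C_l$ and that each $h_i\circ\dots\circ h_l$ is linear on $E$. Then $\phi$ takes both signs, and $\phi^{-1}(0)\setminus E$ is homotopy equivalent to $S^{n-d-2}$.*

*Proof. Step 1.* Put $E_l=E$ and $E_{i-1}=h_i(E_i)$. These are subspaces, and $h_i$ is linear on $E_i$.

There is $A_i\in C_i$ that agrees with $h_i$ on $E_i$. To see this, mollify $h_i$, which changes it by a bounded amount, and average the derivative of the result over a cube of side $R$ in $E_i$. The average lies in $C_i$, and its restriction to $E_i$ differs from $h_i|_{E_i}$ by $O(1/R)$. Take a limit point as $R\to\infty$.

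The linear form $\ell_0=A_1\cdots A_l$ is nonzero and vanishes on $E$. In particular, $E\neq\mathbb R^n$.

*Step 2.* Let $\rho(x)$ be the Euclidean distance from $x$ to $E$, and let $\kappa_i$ be mollifiers. For $x\notin E$, $0\le t\le1$, and $0<\delta\le1$, set
$$g_i(y)=(1-t)A_iy+t\int h_i(y-\delta\rho(x)z)\,\kappa_i(z)\,dz,\qquad\phi_t(x)=g_1\circ\dots\circ g_l(x).$$
The function $\phi_t(x)$ is smooth in $(t,x)$, and $\phi_0=\ell_0$. Below, $c$ denotes constants independent of $\delta$, $t$, and $x$.

We have $D_yg_i\in C_i$ and $|D_xg_i|\le c\delta$. Therefore $D\phi_t(x)$ is within $c\delta$ of $C_1\cdots C_l$, and is uniformly bounded away from $0$ for small $\delta$.

Since $h_i=A_i$ on $E_i$, descending induction on $i$ shows that the argument of $g_i$ is within $c\rho(x)$ of $E_i$. At that argument $|\partial_tg_i|\le c\rho(x)$. It follows that $|\partial_t\phi_t|\le c\rho$. We also have $|\phi_1-\phi|\le c\delta\rho$.

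The vector field $-\partial_t\phi_t\,(D\phi_t)^T/\|D\phi_t\|^2$ is bounded by $c\rho$, so its flow on $\mathbb R^n\setminus E$ exists for $0\le t\le1$. Its time-one map $H$ is a diffeomorphism with $\phi_1\circ H=\ell_0$. Consequently,
$$c^{-1}\rho\le\rho\circ H\le c\rho,\qquad|\phi\circ H-\ell_0|\le c\delta\rho.\tag{1}$$
For small $\delta$ this shows that $\phi$ takes both signs.

*Step 3.* Let $N_a=\{|\phi|<a\rho\}$ and $N'_a=\{|\ell_0|<a\rho\}$. By (1), there is $k>1$, independent of $\delta$, such that
$$H(N'_\delta)\subset N_{k\delta}\subset H(N'_{k^2\delta})\subset N_{k^3\delta}.\tag{2}$$

The function $|\phi|/\rho$ is invariant under dilations and under $E$, and it is continuous and semialgebraic on the unit sphere of $E^\perp$. Hence, for small $a$, the inclusion of $\phi^{-1}(0)\setminus E$ in $N_a$ is a homotopy equivalence. The same holds for $\ell_0$ and $N'_a$.

For small $\delta$, the composite of any two consecutive inclusions in (2) is therefore a homotopy equivalence. The middle inclusion then has a left and a right homotopy inverse. Thus
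$$\phi^{-1}(0)\setminus E\simeq\ell_0^{-1}(0)\setminus E\simeq S^{n-d-2}.$$
Q.E.D.

The next three lemmas produce representations.

**Lemma 3.3.** *If $\phi$ is locally split, there is $\delta>0$ such that $\phi+\eta\sim\phi$ whenever $\eta(0)=0$ and $\operatorname{Lip}\eta\le\delta$. Consequently, the endpoints of a segment of locally split functions are equivalent.*

*Proof.* Cover $\mathbb R^n\setminus\{0\}$ by open cones $O_1,\dots,O_m$, not containing $0$, such that $\phi=\ell\circ H_i$ on $O_i$ with $H_i\in\mathcal G$. Let $b_i$ be a multiple of the distance to the complement of $O_i$, chosen so that $\sum b_i(x)\ge|x|$.

Let $\eta_i$ be $\eta$ truncated at $\pm\delta(b_1+\dots+b_i)$. Then $\eta_0=0$, $\eta_m=\eta$, and $\eta_i=\eta_{i-1}$ outside $O_i$. Moreover, $\operatorname{Lip}\eta_i\le c\delta$, with $c$ depending only on the cover.

For small $\delta$, the maps
$$P=H_i+\eta_{i-1}e_n,\qquad P'=H_i+\eta_ie_n$$
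belong to $\mathcal G$, and they agree outside $O_i$. Thus $J=P^{-1}\circ P'$ is the identity outside $O_i$ and maps $O_i$ onto itself. On $O_i$ we have $\phi+\eta_{i-1}=\ell\circ P$ and $\phi+\eta_i=\ell\circ P'$. Hence $\phi+\eta_i=(\phi+\eta_{i-1})\circ J$ everywhere. Q.E.D.

**Lemma 3.4.** *Let $k\in\{4,5\}$, and let $M$ be $S^k$ or $D^k$. Let $F$ be an orientation-preserving diffeomorphism of $M\times\mathbb R$ that commutes with the unit translation and is the identity near $\partial M\times\mathbb R$. Then $F$ is isotopic to the identity through diffeomorphisms that commute with a fixed nonzero integer translation and are the identity near $\partial M\times\mathbb R$.*

*Proof.* For large $R$, consider the region between $M\times\{-R\}$ and $F(M\times\{0\})$. The identity and $F$ identify its boundary with that of $M\times[-R,0]$. Capping off its boundary spheres gives a homotopy $(k+1)$-sphere. By (T1) and the disc theorem, the boundary identification extends to a diffeomorphism from $M\times[-R,0]$.

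The same applies on the other side of $F(M\times\{0\})$. After adjusting collars, we obtain a diffeomorphism $g$, compactly supported in the interior of $M\times\mathbb R$, that agrees with $F$ near $M\times\{0\}$.

For a large integer $j$, let $G$ be the product of the disjointly supported translates of $g$ by $j\mathbb Z$. Then $G^{-1}\circ F$ is the identity near $M\times j\mathbb Z$. It is therefore also a product of the translates of one compactly supported diffeomorphism, and it suffices to treat such products.

The group of isotopy classes of compactly supported diffeomorphisms of the interior of $M\times\mathbb R$ is finite. For $M=D^k$ this is (T3). For $M=S^k$, filling in one end maps the group to the one in (T3), with kernel a quotient of $\pi_1SO(k+1)=\mathbb Z/2$.

Let $q$ be the order of this group. A block of $q$ consecutive translates represents a $q$th power, so it is isotopic to the identity within its own slab. We repeat this isotopy periodically. Q.E.D.

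**Lemma 3.5.** *Let $n\ge2$, and let $\phi$ be locally monotone, with $\phi^{-1}(0)\setminus\{0\}\simeq S^{n-2}$. Then $\phi$ is split.*

*Proof. Step 1.* For a mollifier $\kappa$, the function
$$\psi(x)=\int\phi(x-\delta\|x\|z)\,\kappa(z)\,dz$$
is positively homogeneous and smooth away from $0$. Its gradient differs by $O(\delta)$ from an average of nearby gradients of $\phi$. By compactness of the sphere, for small $\delta$ every function on the segment from $\phi$ to $\psi$ is locally monotone. Lemma 3.3 gives $\phi\sim\psi$.

It follows that $Y=S^{n-1}\cap\psi^{-1}(0)$ is a smooth hypersurface homotopy equivalent to $S^{n-2}$. It is the common boundary of $W_\pm=S^{n-1}\cap\{\pm\psi\ge0\}$. For $n\ge4$, both $W_\pm$ are contractible, by the theorems of van Kampen and Mayer–Vietoris.

Suppose that $n\ne5,6$. Then $W_+$ is a disc, by the classical Schoenflies theorems if $n\le4$ and by (T2) if $n\ge7$. An isotopy of the sphere carries the upper hemisphere onto $W_+$, and its homogeneous extension lies in $\mathcal G$. We may thus assume that $\psi$ has the sign of $\ell$.

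No function on the segment from $\psi$ to $\ell$ then has a critical point in $\mathbb R^n\setminus\{0\}$. This follows from Euler's identity where $x_n\ne0$, and from the positivity of the $n$th partial derivative where $x_n=0$. Lemma 3.3 gives $\psi\sim\ell$.

*Step 2.* From now on $n\in\{5,6\}$. The quotient of $\mathbb R^n\setminus\{0\}$ by $x\mapsto2x$ is $S^{n-1}\times S^1$. We shall construct a diffeomorphism $\Phi$ of $\mathbb R^n\setminus\{0\}$ such that
$$\Phi(2x)=2\Phi(x),\qquad\operatorname{sign}(\psi\circ\Phi)=\operatorname{sign}\ell,\qquad\psi\circ\Phi=\ell\ \text{ where }|x_n|/\|x\|\text{ is small}.\tag{1}$$
Any such $\Phi$ belongs to $\mathcal G$. Indeed, Lemma 3.4 applies to it, after a reflection if necessary. The generating field of the resulting isotopy commutes with a dilation, so its derivative is bounded.

Let $n=6$. Removing a small open round disc from $W_+$ leaves an $h$-cobordism. Its product with $S^1$ is a product cobordism by (T2). Hence an isotopy of $S^5\times S^1$ carries (upper hemisphere)$\,\times S^1$ onto $W_+\times S^1$. Its lift gives the first two properties in (1).

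The map $x\mapsto(x_1,\dots,x_5,\psi(\Phi(x)))$ descends to the quotient, fixes (equator)$\,\times S^1$, and is a side-preserving diffeomorphism near it. By uniqueness of collars, it agrees near that hypersurface with a side-preserving diffeomorphism of the quotient. Composing $\Phi$ with the inverse of its lift gives the third property.

For $n=5$ we use the following fact.

($*$) *If $W$ is a compact contractible $4$-manifold and $h:S^3\to\partial W$ is a diffeomorphism, then $h\times\mathrm{id}$ extends to a diffeomorphism $D^4\times S^1\to W\times S^1$.*

Indeed, $(W\times S^1)\cup_{h\times\mathrm{id}}(S^3\times D^2)$ is a homotopy $5$-sphere, and the complement of $S^3\times\{0\}$ in it is homotopy equivalent to a circle. By (T1) and (T4), this pair is diffeomorphic to the one obtained with $D^4$ in place of $W$. By (T3), we may take the diffeomorphism to be the identity on $S^3\times\{0\}$. Since $\pi_3O(2)=0$, we may take it to be the identity on $S^3\times D^2$. This proves ($*$).

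Now $Y\cong S^3$ by (T1). Choose a diffeomorphism $h$, from a neighborhood of the equator in $S^4$ onto a neighborhood of $Y$, with $\psi\circ h=\ell$. By ($*$), the germ of $h\times\mathrm{id}$ extends over both halves of $S^4\times S^1$. Its lift $\Phi$ satisfies (1) and is, in addition, positively homogeneous where $|x_n|/\|x\|$ is small.

*Step 3.* We treat the two half-spaces separately. Introduce coordinates $(y,t)\in\mathbb R^{n-1}\times\mathbb R$ by $x=2^t(y,\pm1)$, and write $|\psi\circ\Phi|=2^{U}$. The function $U$ has no critical points, satisfies $U(y,t+1)=U(y,t)+1$, and equals $t$ for large $\|y\|$.

Call a time-dependent vector field *admissible* if it is bounded, is uniformly Lipschitz-continuous, and vanishes for large $\|y\|$. In the variable $x$, such a field extends by zero to a uniformly Lipschitz-continuous field on $\mathbb R^n$. It therefore suffices to write $U=t\circ J$, where $J$ is a composition of time-one maps of admissible fields.

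If $n=6$ and $D^5$ is a large disc, then $U$ defines a fibration $D^5\times S^1\to S^1$, trivialized near the boundary. Its fiber is contractible, since the product of the fiber with $\mathbb R$ is $D^5\times\mathbb R$. By (T1) and the disc theorem, the fiber is diffeomorphic to $D^5$ relative to its boundary. By (T3), the monodromy is trivial. Thus $U=t\circ F$, with $F$ as in Lemma 3.4, and that lemma completes this case.

*Step 4.* Let $n=5$. Say that a function $U$ has *type $X$* if there is a diffeomorphism
$$\Psi:(\mathbb R^4\#X)\times\mathbb R\to\mathbb R^4\times\mathbb R,\qquad U\circ\Psi=t,$$
that commutes with the unit translation and is the identity for $y$ outside a ball. Here $X$ is an oriented homotopy $4$-sphere, and the connected sum is formed inside that ball.

Our $U$ has type $X=W_\pm\cup D^4$. To obtain $\Psi$, move $U^{-1}(0)$ by the flow $x\mapsto\Phi^{-1}(2^s\Phi(x))$. This flow raises $U$ at unit rate, its time-one map is the unit translation, and it is translation in $t$ for large $\|y\|$.

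Since $W_+\cup W_-=S^4$, there is $X'$ with $X\#X'\cong S^4$. By ($*$), there is a function $U'$ of type $X'$.

After translating $y$, we may suppose that the balls for $U$ and $U'$ lie in the interior of a Euclidean ball $B_0$ with center $4Re_1$ and radius $R$. Put $B_j=2^{-j}B_0$, and let $Q_j$ be the smallest ball containing $B_j\cup B_{j+1}$. The balls $Q_0,Q_2,\dots$ are disjoint, and so are $B_0,Q_1,Q_3,\dots$. Define
$$u_j(y,t)=\begin{cases}2^{-j}U(2^jy,2^jt)-t,&j\text{ even},\\ 2^{-j}U'(2^jy,2^jt)-t,&j\text{ odd}.\end{cases}$$

The function $t+u_j+u_{j+1}$ has type $X\#X'\cong S^4$. By the disc theorem, it equals $t\circ F_j$, where $F_j$ commutes with the unit translation and is supported in the interior of $Q_j\times\mathbb R$. We choose $F_0$ and $F_1$, and take the remaining $F_j$ to be their rescaled copies.

By Lemma 3.4, $F_0$ and $F_1$ are time-one maps of admissible fields supported in $Q_0\times\mathbb R$ and $Q_1\times\mathbb R$. Rescaling preserves the Lipschitz constants of these fields. The sum of the fields with even indices is therefore admissible, and so is the sum of those with odd indices. Their time-one maps satisfy
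$$t\circ F_{\rm even}=t+\sum_{j\ge0}u_j=U\circ F_{\rm odd}.$$
Hence $U=t\circ F_{\rm even}\circ F_{\rm odd}^{-1}$. Q.E.D.

**3.6. Proof of Theorem 2.2.** Fix a representation and $\epsilon>0$. By (2.1.1),
$$a(t,v')-a(t,v)\in\Lambda^\epsilon a(t,\bar y(t))(v'-v)$$
for $t$ near $s$ and $v,v'$ near $\bar y(s)$. Comparing support functions, we find that $D_2a(t,v)\in\operatorname{co}\Lambda^\epsilon a(t,\bar y(t))$ whenever this derivative exists. This proves the first inclusion.

Given an open convex neighborhood of $\Gamma$, choose in it a polytope $P=\operatorname{co}\{p_1,\dots,p_N\}$ containing $\Gamma$ in its interior. For small $\gamma>0$, the polytope $P'=(1-\gamma)P+\gamma N^{-1}\sum p_i$ also contains $\Gamma$ in its interior. There is then a closed ball $B$ about $\bar y(s)$ such that $D_2a(t,\cdot)\in P'$ a.e. on $B$ for all $t$ near $s$. Put
$$Lv=(p_iv)_{i=1}^N,\qquad\sigma(z)=(1-\gamma)\max_iz_i+\frac\gamma N\sum_iz_i,$$
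$$b(t,z)=\min_{v\in B}\,[a(t,v)+\sigma(z-Lv)].$$

Since $\sigma\circ L$ is the support function of $P'$, we have $b(t,Lv)=a(t,v)$ for $v\in B$ and $t$ near $s$. Moreover, $b(t,z+c\mathbf 1)=b(t,z)+c$, where $\mathbf 1=(1,\dots,1)^T$. All coordinate difference quotients of $b(t,\cdot)$ lie in $[\gamma/N,1]$.

For these $t$ and $v$, the composition
$$(v,y)\mapsto(v,y,z)=(v,y,Lv-y\mathbf 1)\mapsto(v,\ y+N^{-1}b(t,z))$$
therefore fixes $(v,a(t,v))$. The corresponding product of matrices takes $\binom I\xi$ to $\binom I{\xi'}$, where
$$\xi'=\xi+N^{-1}\sum_i\lambda_i(p_i-\xi),\qquad\gamma/N\le\lambda_i\le1.$$
In particular, $\operatorname{dist}(\xi',P)\le(1-\gamma/N)\operatorname{dist}(\xi,P)$.

Start with $v\mapsto(v,a(t,v))$, apply this composition $m$ times, and take the last coordinate. The result agrees with $a$ near $(s,\bar y(s))$, and its containers lie within $O((1-\gamma/N)^m)$ of $P$. Formula (2.1.2) converts it into a representation of $a$ with the same containers near that point. It remains to take $m$ large. Q.E.D.

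**3.7. Proof of Theorem 2.3.** *Step 1.* Clearly (d) implies (b). If $\operatorname{Lip}g<1/n$, every matrix in $\Delta^\epsilon(\mathrm{id}+g)(w)$ is invertible. Hence (d) also implies (a).

*Step 2.* We show that each of (a) and (b) implies (c). Let $\tau\in\Sigma$ span the $d$-dimensional subspace $E$. For $x$ in the relative interior of $\tau$, the directional derivative $\phi_\tau=\phi'(x;\cdot)$ is independent of $x$ and invariant under $E$. The set $\phi_\tau^{-1}(0)\setminus E$ is homotopy equivalent to the link of $\tau$ in $\Sigma$. The signs taken by $\phi_\tau$ are those taken by $\phi$ on the link of $\tau$ in $\mathcal F$.

Assume (a), and fix a representation and $\epsilon$ with $0\notin C_1\cdots C_l$, where $C_i=\Delta^\epsilon\phi_i(w_i)$. By Rademacher's theorem on $E$, we may choose $x$ as above, arbitrarily near $0$, at which the restrictions to $E$ of all the maps $\phi_i\circ\dots\circ\phi_l$ are differentiable. If $d=0$, take $x=0$.

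Let $x_l=x$ and $x_{i-1}=\phi_i(x_i)$. We may assume that $|x_i-w_i|<\epsilon/2$. Along a sequence $\lambda\to\infty$, the maps
$$u\mapsto\lambda[\phi_i(x_i+u/\lambda)-\phi_i(x_i)]$$
converge locally uniformly to Lipschitz-continuous maps $h_i$. Their derivatives converge weakly, so $Dh_i\in C_i$ a.e. The composition of the $h_i$ is $\phi_\tau$, and the partial compositions are linear on $E$. Lemma 3.2 now gives (c) for $\tau$.

Assume (b), and rescale $H$ in the same way at a point where $H|_E$ is differentiable. The limit $H'$ is a bi-Lipschitz map of $\mathbb R^n$, and is onto by invariance of domain. It is linear on $E$ and satisfies $\phi_\tau=\ell\circ H'$. Thus $\phi_\tau$ takes both signs, and $\phi_\tau^{-1}(0)\setminus E$ is homeomorphic to $\mathbb R^{n-1}\setminus\mathbb R^d$. Again (c) follows.

*Step 3.* We prove that (c) implies (d) by induction on $n$. For $n=1$, the function $\phi$ is strictly monotone and hence split.

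Let $n\ge2$ and $x\ne0$, and let $\tau$ be the smallest cone of $\mathcal F$ containing $x$. If $\tau\notin\Sigma$, then $\phi(w)\ne0$ for some generator $w$ of $\tau$. Since $D\phi\,w=\phi(w)$ a.e. near $x$, the function $\phi$ is monotone near $x$.

If $\tau\in\Sigma$, then $\phi$ agrees with $\phi_\tau$ on a conical neighborhood of $x$. The function induced by $\phi_\tau$ on $\mathbb R^n/E$ satisfies (c) for the fan given by the link of $\tau$. By induction it is split, and so is $\phi_\tau$.

Thus $\phi$ is locally split. Perturb its values at the generators of $\mathcal F$ so that none is zero, and extend linearly on each cone. The resulting function $\tilde\phi$ is locally monotone, and $\tilde\phi\sim\phi$ for a small perturbation, by Lemma 3.3. In particular,
$$\tilde\phi^{-1}(0)\setminus\{0\}\cong\phi^{-1}(0)\setminus\{0\}\simeq S^{n-2}.$$
By Lemma 3.5, $\tilde\phi$ is split, and therefore so is $\phi$. Q.E.D.

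**3.8. Proof of Theorem 2.4.** *Step 1.* Let $n\le5$. We compute a suitable fan and test (c) in order of decreasing dimension of $\tau$. If all the earlier tests and the sign test succeed, the link under examination is empty or is a closed combinatorial manifold of dimension at most $3$. Whether it is a homotopy sphere is decidable. In dimension $3$ this follows from (T1) and the recognition algorithm for $S^3$ [15].

*Step 2.* Let $n\ge7$. By Novikov's construction [17, Section 10], there is a computable sequence of finite presentations of groups $G_j$, with $H_1(G_j)=H_2(G_j)=0$, for which $\{j\mid G_j=1\}$ is not recursive.

The second homology group of the presentation complex of $G_j$ is free, and by Hopf's theorem its classes are spherical. Attaching $3$-cells along a basis gives an acyclic finite $3$-complex with fundamental group $G_j$.

The embedding theorem of Stallings and Wall [18] implies that, for $m\ge6$, every connected finite $3$-complex is homotopy equivalent to a compact smooth $m$-dimensional submanifold $W\subset S^m$ with $\pi_1(\partial W)\cong\pi_1(W)$. For $m=n-1$ we obtain a homology sphere $\partial W\subset S^{n-1}$ with fundamental group $G_j$.

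Choose a smooth function on $S^{n-1}$ having $\partial W$ as a regular zero set, and let $\psi$ be its positively homogeneous extension. Then $\psi$ is locally monotone. Interpolate $\psi$ on a fine rational triangulation of the boundary of the unit cube, with simplices of bounded eccentricity, and perturb the vertex values to nonzero rationals. This gives a homogeneous piecewise linear $\phi$ with $\operatorname{Lip}(\phi-\psi)$ as small as we please. By Lemma 3.3, we may arrange that $\phi\sim\psi$.

There is therefore a function with rational data such that:

(i) it is linear on the cones of a simplicial fan and is nonzero at the generators of that fan;

(ii) its zero set meets the boundary of the unit cube in a polyhedron with the homology of $S^{n-2}$ and with fundamental group $G_j$.

Such a function $\phi_j$ can be found effectively. We enumerate the functions satisfying (i), compute homology, and search simultaneously for Tietze transformations between the relevant presentations.

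If $G_j=1$, the polyhedron in (ii) is homotopy equivalent to $S^{n-2}$. Since $\phi_j$ is locally monotone, Lemma 3.5 gives $0\notin K(\phi_j,0)$. If $G_j\ne1$, condition (c) fails for the cone $\{0\}$, and $0\in K(\phi_j,0)$. An algorithm for our problem would thus decide whether $G_j=1$. Q.E.D.

**3.9. Proof for Example 2.5.** The set $K(\phi,0)$ is closed, and by Theorem 2.2 it lies in $\partial\phi(0)$, the closed unit disc. Suppose that $\|p\|<1$ and $p\notin\Lambda^\epsilon\phi(0)=C_1\cdots C_l$ for some representation. On the compact convex set $C_1\times\dots\times C_l$, the argument of the nonzero planar vector $M_1\cdots M_l-p$ has a continuous, hence bounded, branch.

Let $v(r)$ be the unit vector in the direction of $(\cos\theta(r),\sin\theta(r))-p$, and put $x(r)=rv(r)$. Then $\phi(x(r))-px(r)>0$, and $v(r)$ makes infinitely many turns as $r\to0$.

Fix a small $r_0$ and any $r_1\in(0,r_0)$. Mollify the factors so finely that their composition $\tilde\phi$ satisfies
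$$\tilde\phi(x(r))-\tilde\phi(0)-px(r)>0\qquad(r_1\le r\le r_0).$$
Averaging the derivative of each mollified factor along the corresponding segment gives continuous functions $M_i(r)\in C_i$ with
$$\tilde\phi(x(r))-\tilde\phi(0)=M_1(r)\cdots M_l(r)\,x(r).$$
The vector $M_1(r)\cdots M_l(r)-p$ thus makes an acute angle with $v(r)$ throughout $[r_1,r_0]$. For small $r_1$, this contradicts the bound on its argument. Q.E.D.
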